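# Absence of a Lavrentiev gap for planar hyperelastic image registration with Dirichlet conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Hyperelastic registration problems are usually solved by minimizing over fold-free finite element deformations on finer and finer grids. In this paper, we prove that on a square, with zero boundary displacement, the discrete infima converge to the infimum of the continuous problem. The stored energy may be any continuous function that grows like $|F|^p+(\det F)^r+(\det F)^{-q}$, with $p\ge2$, $r\ge0$ and $q>0$. Logarithmic barriers are also allowed. The result follows from an approximation theorem: every deformation of finite energy is a limit of smooth diffeomorphisms, both in $W^{1,p}$ and in energy. For these planar Dirichlet problems, this answers the approximation question of Ball and Evans with the determinant barrier included.

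**Keywords** Image registration · Hyperelasticity · Discretize-then-optimize · Lavrentiev phenomenon · Diffeomorphic approximation

## 1 Introduction

Image registration seeks a deformation $y(x)=x+\mathbf u(x)$ that aligns a template image $T$ with a reference image $R$. A plausible deformation must not fold, and hyperelastic regularization enforces this. On the image domain $\Omega=(0,1)^2$, with the boundary held fixed, the problem is

$$\min_{\mathbf u|_{\partial\Omega}=0}\ J(\mathbf u)\equiv\frac12\int_\Omega\big(T(x+\mathbf u(x))-R(x)\big)^2dx+\lambda\int_\Omega W(I+\nabla\mathbf u)\,dx. \tag{1}$$

Here $\lambda>0$, $W(F)=+\infty$ if $\det F\le0$, and $W(F)\to+\infty$ as $\det F\to0^+$. An example is the planar form of the model of Burger, Modersitzki and Ruthotto [8],

$$W(F)=\alpha_1|F-I|^2+\alpha_2\frac{(\det F-1)^4}{(\det F)^2},\qquad \alpha_1,\alpha_2>0. \tag{2}$$

In the *discretize-then-optimize* approach, $J$ is minimized over finite-dimensional spaces $\mathcal V_l$ of increasing resolution. Chen, Grapiglia, Yuan and Zhang [9] develop multilevel Gauss-Newton methods for this purpose and analyze them on a fixed level. For any such method to solve (1), it is necessary that

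$$\lim_{l\to\infty}\ \inf_{\mathcal V_l}J=\inf J. \tag{3}$$

The failure of (3) is a *Lavrentiev gap*. Such gaps occur in nonlinear elasticity, in the plane under other growth or boundary conditions [2, 14] and in three dimensions [6].

The obstacle to proving (3) is that interpolation and mollification do not preserve the sign of the Jacobian. This is the origin of the question of Ball and Evans [5], who asked whether Sobolev homeomorphisms can be approximated by piecewise affine or smooth ones. In the plane, approximation in the $W^{1,p}$ norm was proved in [16] for $p>1$ and in [15] for $p=1$. It was extended to monotone maps in [17], and to the simultaneous $W^{1,1}$ approximation of a map and its inverse in [22]. These theorems do not control negative powers of the approximating Jacobians, so they do not give (3). Such control is available for bi-Lipschitz maps [10], but minimizers of (1) are not known to be bi-Lipschitz. To the best of our knowledge, (3) has remained open for (2) and for the model energies $|F|^p+(\det F)^{-q}$.

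In this paper, we prove (3) whenever $W$ is continuous on $\{\det F>0\}$ and grows like

$$E(F)=|F|^p+(\det F)^r+\psi(\det F),\qquad p\ge2, \tag{4}$$

where $\psi$ is a convex barrier satisfying a doubling condition. We show that every deformation of finite energy with identity boundary values can be approximated by smooth diffeomorphisms, with the energy densities converging in $L^1$. The deformation need not be injective, and no relation between $p$ and the strength of the barrier is required.

The proof rests on two techniques. The first is a lemma that draws a triangulated disc of bounded degree in the plane with prescribed areas, up to constants that do not depend on the number of triangles. We apply it twice to the overlay of a domain mesh and a target grid, and compose the two drawings. The second is to move the vertices of the domain mesh *independently* at random. This keeps the mesh from crowding into small parts of the target, which controls the barrier term. Averaging over grids goes back to [12], and our drawing resembles the rectilinear cartograms of [1]. The separate treatment of squares on which the map is almost affine is as in [10, 15].

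The paper is organized as follows. Section 2 describes the approximation method. Section 3 contains its convergence analysis and the proof of (3). Section 4 summarizes the results and their limits.

## 2 Approximation method

We write $D(x,s)$ for the open disc with center $x$ and radius $s$. A map is called *PL* if it is continuous and affine on each of finitely many triangles. The notation $a\lesssim b$ means $a\le Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$. The constants never depend on the scale $h$ introduced below.

### 2.1 Continuous and discrete problems

We make the following assumptions.

**A1** In (4), $p\ge2$ and $r\ge p/2$. The function $\psi:(0,\infty)\to[1,\infty)$ is convex and nonincreasing, $\psi(0^+)=\infty$, and $\psi(t/2)\le c_\psi\psi(t)$ for all $t>0$.

**A2** $W$ is continuous on $\{\det F>0\}$, where $c_0E-c_1\le W\le c_1E$ for some $c_0,c_1>0$. Elsewhere $W=+\infty$.

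**A3** $R$ and $T$ are bounded Borel functions. The spaces $\mathcal V_l$ are finite-dimensional and consist of Lipschitz fields vanishing on $\partial\Omega$. Every field in $C_c^\infty(\Omega;\mathbb R^2)$ is the $W^{1,\infty}$ limit of a sequence $\mathbf u_l\in\mathcal V_l$.

**Remark 1** Since $(\det F)^{p/2}\le|F|^p$, every exponent $r\in[0,p/2]$ gives the same class of energies as $r=p/2$. Model (2) corresponds to $p=r=2$ and $\psi(t)=1+t^{-2}$. The choices $\psi(t)=1+\max\{0,-\log t\}^k$, $k=1,2$, cover the usual compressible neo-Hookean energies. By nodal interpolation, the condition on $\mathcal V_l$ holds for linear elements on shape-regular meshes and for bilinear elements on pixel grids, as the mesh size tends to zero.

The set of deformations of finite energy is

$$\mathcal A=\Big\{y\in \mathrm{id}+W_0^{1,p}(\Omega;\mathbb R^2):\ \det\nabla y>0\text{ a.e.},\ \int_\Omega E(\nabla y)<\infty\Big\}.$$

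We extend each $y\in\mathcal A$ by the identity outside $\Omega$. The next lemma collects known facts.

**Lemma 1** *Every $y\in\mathcal A$ is continuous and differentiable almost everywhere. For Borel functions $\varphi\ge0$ and compact sets $K$,*

$$\int_{\mathbb R^2}\varphi(y)\det\nabla y=\int_{\mathbb R^2}\varphi,\qquad |y(K)|=\int_K\det\nabla y. \tag{5}$$

*Moreover, $y$ is a uniform limit on $\bar\Omega$ of PL homeomorphisms of $\bar\Omega$ onto itself.*

*Proof* A planar $W^{1,2}_{\rm loc}$ map with positive Jacobian is continuous, is differentiable almost everywhere, maps null sets to null sets, and satisfies the integral formula for the degree [13, Chapter 5]. Since $y$ has degree one, this formula and the area formula give (5).

As in [4], the fibers of $y$ are connected. Otherwise, some fiber $y^{-1}(b)$ is covered by two disjoint bounded open sets that both meet it. Take a bump function $\varphi$ of integral one, concentrated near $b$ and positive at $b$. The integral of $\varphi(y)\det\nabla y$ over each set is positive and equals a degree, so it is at least one. This contradicts (5).

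It follows that $y$ maps $\bar\Omega$ onto itself with connected fibers. By Youngs' theorem [24], such a map is a uniform limit of homeomorphisms of $\bar\Omega$. These are uniform limits of PL homeomorphisms [19]. □

By (5), $|\Omega\cap y^{-1}(Z)|\le|\Omega\cap\{\det\nabla y<t\}|+|Z|/t$ for every Borel set $Z$ and $t>0$. Since $\psi(0^+)=\infty$, Lusin's theorem gives the following for $y_k,y\in\mathcal A$ with bounded energies and every bounded Borel function $f$:

$$y_k\to y\text{ in measure}\quad\Longrightarrow\quad f\circ y_k\to f\circ y\text{ in measure}. \tag{6}$$

### 2.2 Drawing a triangulation with prescribed areas

An abstract triangulation is given the metric in which its triangles are equilateral with unit sides. Functions on its vertices are extended linearly. A *crosscut* of a disc is a simple arc that meets the boundary exactly at its two ends.

**Lemma 2** *Let $\Sigma$ be a simplicial triangulation of a closed disc with vertex degrees at most $A$. Let $m>0$ be a function on its vertices such that*

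$$m(u)\le A\,m(v)\ \text{ for adjacent }u,v,\qquad\sum_vm(v)\le A,\qquad m(v_0)\ge1/A$$

*for some boundary vertex $v_0$. Let $P$ be a convex polygon of diameter at most $A$ containing a disc of radius $1/A$. Then every PL homeomorphism $\partial\Sigma\to\partial P$ with speed between $m/A$ and $Am$ extends to a PL homeomorphism $\pi:\Sigma\to P$ with*

$$|\nabla\pi|\lesssim1,\qquad|\det\nabla\pi|\approx m. \tag{7}$$

*The constants depend only on $A$.*

*Proof* Call a PL homeomorphism a *drawing* if it satisfies (7) and has speed $\approx m$ on $\partial\Sigma$. It suffices to find one drawing onto a fixed rectangle. Indeed, its boundary values differ from the prescribed ones by a PL homeomorphism of speed $\approx1$ between the boundaries of two convex polygons. Extending this homeomorphism by coning from the centers of inscribed discs gives a uniformly bi-Lipschitz PL map, and we compose with it.

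*(i) A model surface.* Consider an ordered rooted tree with one top edge, in which each edge has at most two children. Give its edges weights $w_e>0$ with sum $1/2$. For each edge, take a rectangle $[-1,1]\times[0,1]$, and call its two long sides *outer* and *inner*. Glue these sides isometrically, matching their midpoints, as follows.

- If $e$ has no child, glue the two halves of its inner side together.
- If $e$ has one child, glue its inner side to the outer side of the child.
- If $e$ has two children, glue the left half of its inner side to the left half of the outer side of the left child. Do the same on the right. Glue the two remaining halves of the children's outer sides together.

We map this surface onto $[0,1]^2$. Assign to $e$ an interval $[a_e,b_e]$ whose length is twice the total weight of $e$ and its descendants. The top edge receives $[0,1]$, and the children of $e$ partition $[a_e+w_e,b_e-w_e]$ in order. Let $d_e$ be the total weight of the strict ancestors of $e$. For $0\le t\le w_e$, consider the arch formed by the left, top and right sides of

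$$[a_e+t,\,b_e-t]\times[0,\,1-d_e-t].$$

These arches have height at least $1/2$ and length at most $3$. They form a band for each $e$, and the bands tile the square.

Parametrize a band by $(s,t)$, where $s$ is arclength from the left foot of the arch. The parameter domain is a trapezoid $\{0\le t\le w_e,\ 0\le s\le L_e-4t\}$. The parametrization is PL, with bounded gradient and Jacobian of modulus one.

Mark a point on the top of each inner arch $t=w_e$. If there are two children, take the point above the common endpoint of their intervals. Otherwise take the midpoint. The same point marks the outer arch $t=0$ of each child. For the top edge, mark the outer arch at its midpoint.

The marks and the corners divide the trapezoid into four triangles, each with height $w_e$ and base between $1/2$ and $3$. Map four corresponding triangles of the rectangle affinely onto them, sending the midpoints of the long sides to the marks. The resulting maps have constant speed on each half of a long side, so they respect the gluing.

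We obtain a PL homeomorphism onto the square with bounded gradient, and with Jacobian of modulus $\approx w_e$ on the rectangle of $e$. Its speed is $w_e$ on the short sides and $\approx1$ on the outer side of the top edge. These sides make up the whole boundary.

*(ii) Tree-like discs.* Suppose that pairwise disjoint crosscuts, made of edges, divide $\Sigma$ into pieces with $\lesssim1$ triangles each. The pieces are the vertices of a plane tree, which we root at a piece containing $v_0$.

Replace a piece with $k\le1$ children by a single edge. Replace a piece with $k\ge2$ children by a binary tree with one top edge and $k$ terminal edges. Attach the top edge of each child piece below the corresponding terminal edge, in order. Give the edges belonging to a piece a common weight, proportional to a value of $m$ on that piece. Since $\sum_v m(v)\approx1$, we can normalize so that $\sum w_e=1/2$ and $w_e\approx m$.

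In the model surface, the rectangles belonging to one piece form a disc. Its interfaces with the other such discs are disjoint boundary arcs, in the same cyclic order as the crosscuts of the piece. Choose an orientation-preserving PL homeomorphism from the piece to this disc that sends each crosscut to the corresponding arc with constant speed.

Only finitely many combinatorial types occur, so these homeomorphisms can be chosen uniformly bi-Lipschitz. They fit together, and composing with the map in (i) gives a drawing. Here we use that $m\approx1$ on the root piece.

*(iii) General discs.* Choose a boundary edge $e_0$ at $v_0$, and a spanning tree $\tau$ of the graph of $\Sigma$ that contains all the other boundary edges. In the second barycentric subdivision, take the closed stars of the barycenters of the vertices, edges and triangles of $\Sigma$. These are discs of bounded size that tile $\Sigma$.

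Let $\Sigma^1$ be the union of the stars belonging to the vertices and to the edges of $\tau$. Let $\Sigma^2$ be the union of the others. The stars in $\Sigma^1$ are glued along disjoint arcs in the pattern of $\tau$. The edges outside $\tau$ form a spanning tree of the dual graph, in which the outer face is a leaf attached through $e_0$. Hence the stars in $\Sigma^2$ are also glued along disjoint arcs in the pattern of a tree.

Thus $\Sigma^1$ and $\Sigma^2$ are discs as in (ii), and they meet in a crosscut with both ends on $e_0$. Since $m\approx1$ near $e_0$, both satisfy the hypotheses with a larger $A$. For the same reason, the integral of $m$ is $\approx1$ over this crosscut and over each of the two arcs into which it divides $\partial\Sigma$.

Take two adjacent unit squares. Map the crosscut onto their common side, and the two boundary arcs onto their remaining sides, all with speed $\approx m$. Extending over $\Sigma^1$ and $\Sigma^2$ by (ii) gives a drawing of $\Sigma$. □

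### 2.3 A target grid with few crossings

From now on, $1/(100h)$ is a large integer. The *lattice* is the square grid of spacing $100h$ on $\bar\Omega$.

**Lemma 3** *Let $H\subset\bar\Omega$ be a finite plane graph containing $\partial\Omega$, whose edges are polygonal arcs of diameter less than $3h$. For each interior lattice vertex $v$, let $\xi_v\in D(v,h)\setminus H$. Then the lattice graph has a polygonal embedding in $\bar\Omega$, unchanged on $\partial\Omega$ and with interior vertices $\xi_v$, such that:*

*(a) in $\Omega$ it meets $H$ only in transversal crossings, which avoid the vertices of $H$ and number $\lesssim1$ on each edge of $H$;*

*(b) its bounded faces correspond to the lattice squares $Q$, and the face $\tilde Q$ corresponding to $Q$ lies within $13h$ of $Q$.*

*Proof* Put $\xi_v=v$ on the boundary. For a lattice edge $vv'$ not contained in $\partial\Omega$, let $\sigma(t)=(1-t)\xi_v+t\xi_{v'}$. Start with a polygonal path very close to $\sigma$ and in general position.

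Process the edges of $H$ one at a time. If the path crosses the current edge more than once, replace the portion from its first to its last crossing by a path running alongside that edge. The new portion crosses that edge at most once and crosses no other edge.

Crossings with unprocessed edges always lie on the original path. Hence a portion inserted over $[t_1,t_2]$ is within $3h$ of both $\sigma(t_1)$ and $\sigma(t_2)$, and so of $\sigma(t)$ for $t_1\le t\le t_2$. Finally, erase loops, retaining the parameter values. The resulting simple path crosses each edge of $H$ at most once.

Two such paths can meet only if their lattice edges share a vertex $v$, and only at parameters within $8/100$ of that end. These parts of the paths lie within $12h$ of $v$. After a small perturbation, the intersections other than $\xi_v$ are transversal double points off $H$.

Cut every path in the middle and orient the four halves at $\xi_v$ away from it. Resolve each double point according to the orientations, and discard closed curves. This gives four arcs from $\xi_v$ to the four middle points, disjoint except at $\xi_v$. No crossing with $H$ is created, so we have an embedding satisfying (a).

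The boundary cycle of a lattice square has no chord, and its removal leaves a connected graph that reaches $\partial\Omega$. Thus the rest of the embedded graph lies outside that cycle, and the cycle bounds a face. By Euler's formula, these are all the bounded faces. Each lies in the convex hull of its boundary, which gives (b). □

### 2.4 Two-grid algorithm

Fix $y\in\mathcal A$ that equals the identity near $\partial\Omega$, and let $h$ be small. The algorithm below uses two small constants: $c>0$ is absolute, and $\theta>0$ depends only on $c_\psi$.

---

**Algorithm 1** (Two-grid approximation): construction of $y_h$

**Step 0** For $x\in\bar\Omega$, define $\rho(x)$ and $\kappa(x)$ by

$$\int_{D(x,\rho(x))}(1+\det\nabla y)=h^2,\qquad\kappa(x)=h/\rho(x). \tag{8}$$

**Step 1 (Domain mesh)** Take the maximal dyadic squares in $\bar\Omega$ whose side is at most one tenth of the minimum of $\rho$ on them. Join the center of each square to all corners of squares lying on its boundary. Move each interior vertex $v$ of this triangulation, independently, to a uniformly distributed point of $D(v,c\rho(v))$. Denote the resulting closed triangles by $S$.

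**Step 2 (Links)** Traverse each mesh edge, and cut it whenever $y$ first reaches distance $h$ from its value at the previous cut. Call the pieces *links*. The last link of an edge is *terminal*, and the others are *complete*.

**Step 3 (Target grid)** Choose a PL homeomorphism $z$ of $\bar\Omega$ with $|z-y|\le h/10$ and $|z(S)|\le2h^2$ for all $S$. For the interior lattice vertices $v$, choose *distinct* triangles $S_v$ and points $\xi_v\in D(v,h)\cap\operatorname{int}z(S_v)$. Apply Lemma 3 to the graph whose edges are the $z$-images of the links.

**Step 4 (Common triangulation)** Overlay the $z$-image of the mesh and the embedded lattice. Call the mesh vertices, lattice vertices and crossings *nodes*. Insert a midpoint in each edge of the overlay. In each face with $n$ vertices, insert an inner $n$-gon, join it to the boundary by a ring of $2n$ triangles, and triangulate it by a zigzag. Call the result $\Sigma$. Denote by $\Sigma_S$ and $\Sigma_Q$ the closed subdiscs corresponding to $z(S)$ and $\tilde Q$.

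**Step 5 (Weights)** For a vertex $u$ of $\Sigma$, let $\rho(u)$ and $\kappa(u)$ denote the values at $z^{-1}(u)$, and choose a square $Q_u$ with $u\in\Sigma_{Q_u}$. If $u$ is a crossing on a complete link of length $s$ in the mesh edge $e$, set $a(u)=s/|e|$. Set $a=1$ at all other nodes and $a=0$ at the remaining vertices. Define

$$N(Q)=1+\sum_{u\in\Sigma_Q}\frac{a(u)}{\kappa(u)^2},\qquad b(u)=\mathbf 1_{\{u\text{ is a lattice vertex}\}}+\frac{a(u)}{\kappa(u)^2N(Q_u)}. \tag{9}$$

With $d$ the graph distance in $\Sigma$, define

$$m_1(v)=\sum_u\theta^{d(u,v)}a(u),\qquad m_2(v)=\sum_u\theta^{d(u,v)}b(u). \tag{10}$$

**Step 6 (Two drawings)** Map the path of $\Sigma$ belonging to each mesh edge onto that straight edge, with speed $\approx\rho m_1$. Extend by Lemma 2, after scaling, to maps $\Sigma_S\to S$. This defines $\pi_1:\Sigma\to\bar\Omega$. In the same way, with speed $\approx hm_2$ on the straight lattice edges, define $\pi_2:\Sigma\to\bar\Omega$ with $\pi_2(\Sigma_Q)=Q$. Return $y_h=\pi_2\circ\pi_1^{-1}$.

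---

**Lemma 4** *Algorithm 1 is well defined, and $y_h$ is an orientation-preserving PL homeomorphism of $\bar\Omega$. If $\Delta$ is a triangle of $\Sigma$ with a vertex $v$, then $|\pi_1(\Delta)|\approx\rho(v)^2m_1(v)$, and on $\pi_1(\Delta)$ we have*

$$|\nabla y_h|\lesssim\frac{\kappa(v)}{m_1(v)},\qquad\det\nabla y_h\approx\frac{\kappa(v)^2m_2(v)}{m_1(v)}\lesssim\kappa(v)^2. \tag{11}$$

*Moreover, $|y_h-y|\lesssim h+\operatorname{diam}y(S)$ on each $S$.*

*Proof* The function $\rho$ is positive and smaller than $h$. It is 1-Lipschitz, because $D(x,s)\subset D(x',s+|x-x'|)$. On a dyadic square of side $s$ chosen in Step 1, we therefore have $10s\le\rho\le23s$. For small $c$, every outcome of Step 1 is a uniformly shape-regular triangulation. It satisfies $\operatorname{diam}S\approx\rho(x)$ and $S\subset D(x,\rho(x))$ for $x\in S$.

By (5) and (8), the compact set $y(S)$ has area at most $h^2$. Lemma 1 thus provides $z$. Any $k$ of the disjoint discs $D(v,h)$ have total area greater than $2kh^2$, so they meet the interiors of at least $k$ of the sets $z(S)$. Hall's marriage theorem provides the distinct triangles $S_v$. The $z$-image of a link has diameter at most $2.2h$, so Lemma 3 applies.

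The overlay is the union of two 2-connected graphs sharing the boundary cycle. It is therefore 2-connected, and its faces are bounded by cycles. Hence $\Sigma$ is a simplicial triangulation with bounded degrees. Every vertex of $\Sigma_S$ is at bounded distance from a node of $\Sigma_S$.

Each link carries $\lesssim1$ crossings. Each $\Sigma_S$ contains at most two lattice vertices, one interior and one on $\partial\Omega$. Together with (9), this gives

$$\sum_{u\in\Sigma_S}a(u)\lesssim1,\qquad\sum_{u\in\Sigma_Q}b(u)\lesssim1. \tag{12}$$

A ball of radius $k$ in $\Sigma$ has at most $C^{k}$ vertices. The vertices within distance $k$ of $\Sigma_S$ lie in at most $C^{k+1}$ discs $\Sigma_{S'}$, and likewise for $\Sigma_Q$. For small $\theta$, the bounds (12) therefore hold for $m_1$ and $m_2$ as well.

These two functions change by a factor of at most $1/\theta$ between adjacent vertices. Also, $m_1\ge1$ at mesh vertices and $m_2\ge1$ at lattice vertices. So every mesh edge and every lattice edge has total weight $\approx1$, and Step 6 can be carried out. Lemma 2 yields

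$$|\nabla\pi_1|\lesssim\rho,\quad|\det\nabla\pi_1|\approx\rho^2m_1,\quad|\nabla\pi_2|\lesssim h,\quad|\det\nabla\pi_2|\approx h^2m_2.$$

The map $y_h$ has the orientation of $z$, which is positive. Now (11) follows from the planar identity $|G^{-1}|=|G|/|\det G|$ and from $b\le2a$. Finally, if $x\in S$, then $y_h(x)$ lies in a square $Q$ such that the closure of $\tilde Q$ meets $z(S)$. Lemma 3(b) gives the last assertion. □

## 3 Convergence analysis

### 3.1 Energy bounds

**Lemma 5** *For each small $h$, the outcome of Step 1 can be chosen so that the family $\{E(\nabla y_h)\}_h$ is equi-integrable on $\Omega$.*

*Proof* Let $\mathcal M(x)$ be the supremum of the averages of $1+\det\nabla y$ over $D(x,s)$, $s\le1$. Then $\mathcal M^r\in L^1(\Omega)$. For $r>1$, this is the maximal theorem. For $r=1$, we use Müller's theorem [21] that a nonnegative Jacobian of a planar $W^{1,2}_{\rm loc}$ map is locally in $L\log L$, so that its maximal function is locally integrable.

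By (8), $\kappa^2\lesssim\mathcal M$. Hence (11) gives

$$(\det\nabla y_h)^r\lesssim\mathcal M^r. \tag{13}$$

By the de la Vallée Poussin theorem, there is an increasing convex function $\Phi$ with $\Phi(0)=0$, $\Phi(2t)\le4\Phi(t)$ and $\Phi(t)/t\to\infty$ such that

$$I_0=1+\int_\Omega\Phi\big(|\nabla y|^p+\mathcal M^r+\psi(\det\nabla y)\big)<\infty.$$

Set

$$\Theta(t)=\Phi(t^p),\qquad\chi=\Phi\circ\psi,\qquad\Psi(t)=t\chi(1/t).$$

All three are convex. The functions $\Theta$ and $\Psi$ are increasing, and $\chi$ is nonincreasing. Each changes by a bounded factor when its argument is doubled. In view of (13), it suffices to find an outcome with

$$\int_\Omega\Theta(|\nabla y_h|)+\int_\Omega\chi(\det\nabla y_h)\lesssim I_0. \tag{14}$$

*(i) The gradient term.* The function $t\mapsto t\Theta(\kappa/t)$ is nonincreasing. Each vertex $v$ is at bounded distance from a node $u$, so that $m_1(v)\gtrsim a(u)$, and each node is used $\lesssim1$ times. By Lemma 4,

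$$\int_\Omega\Theta(|\nabla y_h|)\lesssim\sum_{\text{nodes }u}\rho(u)^2a(u)\,\Theta\Big(\frac{\kappa(u)}{a(u)}\Big).$$

Almost surely, $y$ is absolutely continuous on every mesh edge, with derivative given by $\nabla y$. Let $\rho_e$ be the value of $\rho$ at an unperturbed endpoint of the edge $e$. On a complete link of length $s$, the integral of $|\nabla y|$ is at least $h$. By Jensen's inequality, a crossing on this link contributes

$$\lesssim\rho_e\,s\,\Theta(h/s)\le\rho_e\int_{\rm link}\Theta(|\nabla y|).$$

Each $\Sigma_S$ has $\lesssim1$ other nodes, and these contribute $\lesssim\int_S\Theta(\kappa)\lesssim\int_S\Phi(\mathcal M^r)$. Therefore

$$\int_\Omega\Theta(|\nabla y_h|)\lesssim I_0+\sum_e\rho_e\int_e\Theta(|\nabla y|). \tag{15}$$

*(ii) The barrier term.* For fixed $v$, the numbers $\theta^{d(u,v)}a(u)/m_1(v)$ sum to one. By (9), (10) and Jensen's inequality,

$$m_1(v)\,\chi\Big(\frac{\kappa(v)^2m_2(v)}{m_1(v)}\Big)\le\sum_u\theta^{d(u,v)}a(u)\,\chi\Big(\frac{\kappa(v)^2}{\kappa(u)^2N(Q_u)}\Big).$$

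Multiply by $\rho(v)^2=h^2/\kappa(v)^2$ and sum over $v$. Adjacent vertices have comparable values of $\kappa$. So replacing $\kappa(v)$ by $\kappa(u)$ on the right costs a factor $C^{d(u,v)}$, where $C$ depends only on $c_\psi$. For small $\theta$ we have $\sum_v(C\theta)^{d(u,v)}\lesssim1$. Thus

$$\int_\Omega\chi(\det\nabla y_h)\lesssim h^2\sum_u\frac{a(u)}{\kappa(u)^2}\,\chi\Big(\frac1{N(Q_u)}\Big)\le h^2\sum_Q\Psi(N(Q)). \tag{16}$$

Let $U_Q$ be the disc of radius $100h$ about the center of $Q$, and let $f_Q$ be the indicator function of $y^{-1}(U_Q)$. If the $z$-image of a link meets the closure of $\tilde Q$, then $f_Q=1$ on that link. A terminal link contains a mesh vertex. Consequently,

$$N(Q)\lesssim1+\sum_eY_{e,Q},\qquad Y_{e,Q}=\frac{\rho_e^2}{3h^2}\Big(\frac1{|e|}\int_ef_Q+f_Q(v)+f_Q(v')\Big)\in[0,1], \tag{17}$$

where $v,v'$ are the endpoints of $e$. The upper bounds in (15) and (17) depend only on the outcome of Step 1.

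*(iii) Expectations.* On edges touching $\partial\Omega$ we have $y=\mathrm{id}$. These edges contribute $\lesssim1$ to the sums in (15) and (17), and we omit them.

For any other edge, each point $(1-t)v+tv'$ has a probability density $\lesssim\rho_e^{-2}$, because one of the two independent endpoints has coefficient at least $1/2$. The regions swept out by the possible positions of the edges have bounded overlap. It follows that the right-hand side of (15) has expectation $\lesssim I_0$, and that

$$\sum_e\mathbb E\,Y_{e,Q}\lesssim n_Q\equiv1+|y^{-1}(U_Q)|/h^2.$$

Split the edges into $\lesssim1$ classes so that edges in the same class share no vertex. Within a class, the variables $Y_{e,Q}$ are independent. Since $\exp t\le1+2t$ on $[0,1]$, their sum $Y$ satisfies

$$\mathbb E\exp(Y/n_Q)\le\exp(2\,\mathbb EY/n_Q)\lesssim1.$$

By doubling, $\Psi(tn_Q)\lesssim t^k\Psi(n_Q)$ for $t\ge1$ and some fixed $k$. Hence

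$$\mathbb E\,\Psi\Big(1+\sum_eY_{e,Q}\Big)\lesssim\Psi(n_Q).$$

By (5), the integral of $\det\nabla y$ over $y^{-1}(U_Q)$ equals $|U_Q|$. Jensen's inequality then gives

$$|U_Q|\,\Psi\Big(\frac{|y^{-1}(U_Q)|}{|U_Q|}\Big)\le\int_{y^{-1}(U_Q)}\chi(\det\nabla y).$$

The discs $U_Q$ have bounded overlap, so $h^2\sum_Q\Psi(n_Q)\lesssim I_0$. We have bounded the left-hand side of (14) by a random variable with expectation $\lesssim I_0$. Some outcome therefore satisfies (14). □

We fix these outcomes. The next lemma shows that $y_h$ has bounded distortion wherever $y$ is close to an affine map.

**Lemma 6** *For every $L\ge1$ there are constants $R_L$ and $C_L$ with the following property. Let $\ell$ be affine with $|\nabla\ell|,|(\nabla\ell)^{-1}|\le L$, and suppose that $|y-\ell|\le h/10$ on $D(x,R_Lh)\subset\Omega$. Then, on every mesh triangle $S$ containing $x$,*

$$|y_h-\ell|\le C_Lh,\qquad|\nabla y_h|+|(\nabla y_h)^{-1}|\le C_L.$$

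*Proof* Constants in this proof may depend on $L$. The first bound follows from Lemma 4.

Let $x'\in S$ and $s=h/(10L)$. The set $y(D(x',s))$ lies in a disc of radius $h/5$. By (5) and (8), $\rho(x')\ge s$, so $\kappa\approx1$ on $S$. A complete link on $\partial S$ has length at least $4h/(5L)$, so $a\gtrsim1$ at every node $u$ of $\Sigma_S$.

For such a node, $\tilde Q_u$ lies within distance $\lesssim h$ of $\ell(x)$. Since $|z-\ell|\le h/5$ on $D(x,R_Lh)$, a degree argument shows that the $z$-image of this disc contains the closure of $\tilde Q_u$ when $R_L$ is large. As $z$ is injective, only triangles $S'$ meeting the disc contribute to $N(Q_u)$. By (12), each contributes $\lesssim|S'|/h^2$. Thus $N(Q_u)\lesssim1$ and $b(u)\gtrsim1$.

We conclude that $m_1\approx m_2\approx1$ on $\Sigma_S$, and (11) completes the proof. □

### 3.2 Approximation by diffeomorphisms

The gradients of $y_h$ may oscillate. We remove the oscillations with a cut-off lemma of the kind used in [7]. It relies on the extension theorem of [11]: an $L$-bi-Lipschitz piecewise affine map from the boundary of a square into $\mathbb R^2$ has a $CL^4$-bi-Lipschitz PL extension to the square.

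**Lemma 7** *Let $\Gamma_0,\Gamma_1$ be the boundaries of two concentric, parallel squares with sides at least $10^4\delta$, at distance $100\delta$ from each other. Either may be the outer one. Let $g$ be a PL embedding of the $10\delta$-neighborhood of $\Gamma_1$ with $|g-\mathrm{id}|\le\delta$ and $|\nabla g|,|(\nabla g)^{-1}|\le L$. Then there is a PL homeomorphism from the frame between $\Gamma_0$ and $\Gamma_1$ onto the annulus between $\Gamma_0$ and $g(\Gamma_1)$, equal to $\mathrm{id}$ on $\Gamma_0$ and to $g$ on $\Gamma_1$. Its gradient and inverse gradient are bounded in terms of $L$ only.*

*Proof* Scale so that $\delta=1$. The restriction of $g$ to $\Gamma_1$ is uniformly bi-Lipschitz. For points at distance at least $3$, this follows from $|g-\mathrm{id}|\le1$. For closer points $x,x'$, the segment $[g(x),g(x')]$ lies in $D(x,6)\subset g(D(x,8))$, where the gradient bounds apply.

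Choose points $p_i\in\Gamma_0$ at distance at least $500$ from the corners, with consecutive points between $1000$ and $2000$ apart along $\Gamma_0$. Let $g(q_i)$ be a point of $g(\Gamma_1)$ nearest to $p_i$. Then $|p_i-q_i|\le102$, so $q_i$ is within $21$ of the point of $\Gamma_1$ opposite $p_i$. The segments $[p_i,q_i]$ cut the frame into pieces that are uniformly bi-Lipschitz PL images of a square.

Map $[p_i,q_i]$ affinely onto $[p_i,g(q_i)]$. The image segments are far from each other and make an angle bounded below with $\Gamma_0$. For $w\in[p_i,g(q_i)]$ and $w'\in g(\Gamma_1)$, the choice of the nearest point gives $|w-w'|\ge|w-g(q_i)|$. Hence

$$3|w-w'|\ge|w-g(q_i)|+|g(q_i)-w'|.$$

The map on the boundary of each piece is therefore bi-Lipschitz, with a constant depending only on $L$. Extend it by [11]. The images are the discs into which the segments cut the annulus. □

We can now prove the main result.

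**Theorem 1** *Suppose that A1 and A2 hold, and let $y\in\mathcal A$. Then there are $C^\infty$ diffeomorphisms $y_k$ of $\bar\Omega$, each equal to the identity near $\partial\Omega$, such that $y_k\to y$ uniformly and in $W^{1,p}$, and*

$$\int_\Omega|W(\nabla y_k)-W(\nabla y)|\,dx\to0.$$

*Proof* By A2 and Vitali's theorem, it suffices to treat $W=E$. The convergence in the statement is given by a metric, so we may approximate in several stages.

*(i) Reduction.* Conjugate $y$ by a dilation about the center of $\Omega$, with ratio slightly less than one. Dilations act continuously on $L^1$ and $L^p$. So we may assume that $y=\mathrm{id}$ outside a smaller concentric square $\Omega'$. Fix another concentric square $\Omega''$ with $\Omega'\Subset\Omega''\Subset\Omega$.

*(ii) Approximation by PL homeomorphisms.* Let $\epsilon>0$. By the theorems of Lusin and Egorov, there is a compact set $K\subset\Omega''$ with $|\Omega''\setminus K|<\epsilon$ on which $y$ is uniformly differentiable and $\nabla y$ is continuous with positive determinant. Let $L\ge2$ bound $|\nabla y|$ and $|(\nabla y)^{-1}|$ on $K$.

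Fix a large number $n$, and consider the squares $P$ of a grid of spacing $nh$ that meet $K$. For each of them, let $\ell_P$ be the affine map tangent to $y$ at a point of $K\cap P$. As $h\to0$, we have $|y-\ell_P|=o(h)$ on the concentric square three times as large, uniformly in $P$.

By Lemma 6, we can apply Lemma 7 to $\ell_P^{-1}\circ y_h$, with $\delta=LC_Lh$, $\Gamma_1=\partial P$ and $\Gamma_0\subset P$. We thus replace $y_h$ inside $P$ by a PL homeomorphism with the same boundary values, equal to $\ell_P$ outside a frame of width $100\delta$. Its gradient and inverse gradient are bounded in terms of $L$ only.

Likewise, apply Lemma 7 with $\Gamma_1=\partial\Omega''$ and $\Gamma_0$ outside $\Omega''$, and use the identity beyond $\Gamma_0$. Call the resulting PL homeomorphism $\hat y_h$. By Lemma 4, $\hat y_h\to y$ uniformly.

We estimate the integral of

$$|\nabla\hat y_h-\nabla y|^p+|E(\nabla\hat y_h)-E(\nabla y)|.$$

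This function is $\lesssim E(\nabla\hat y_h)+E(\nabla y)$, and it vanishes beyond the outer frame. The rest of $\Omega$ splits into three sets.

- On the part of $K$ outside the frames, it tends to zero uniformly.
- The frames and the set $\bigcup P\setminus K$ have total measure at most $C(L)/n+o(1)$. On them, $E(\nabla\hat y_h)\le C(L)$.
- The remaining set lies in $\Omega''\setminus K$, and there $\hat y_h=y_h$. By Lemma 5, its contribution tends to zero with $\epsilon$, uniformly in $h$ and $n$.

Letting $h\to0$, then $n\to\infty$, and then $\epsilon\to0$ gives the approximation. So we may assume that $y$ is itself a PL homeomorphism, equal to the identity near $\partial\Omega$.

*(iii) Smoothing.* This step is standard (cf. [20]). Mollify $y$ at scale $t$ with a nonnegative, compactly supported radial kernel. Outside discs of radius $Ct$ about the vertices, the new gradient is a convex combination of the gradients on two adjacent triangles. Their difference has rank at most one, so the determinant stays bounded below.

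Near a vertex, after translations, $y$ coincides with a positively homogeneous homeomorphism $f$ of the plane. Its mollification is $tf_1(x/t)$, where $f_1$ is the mollification of $f$ at scale one. The map $f_1$ is at bounded distance from $f$, so it is proper and has degree one. It has positive Jacobian outside a disc, and hence is injective outside a larger disc.

By the smooth Schoenflies theorem, $f_1$ agrees outside a compact set with a diffeomorphism $\tilde f$ of the plane. We use $t\tilde f(x/t)$ near the vertex. The result is a smooth local diffeomorphism of the plane that is the identity outside a compact subset of $\Omega$. It is therefore a diffeomorphism.

As $t\to0$, these maps converge uniformly to $y$. Their gradients converge almost everywhere and remain in a fixed compact subset of $\{\det F>0\}$. Dominated convergence completes the proof. □

The theorem extends to other domains and boundary data.

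**Corollary 1** *Suppose that A1 and A2 hold. Let $\phi_0,\phi_1$ be orientation-preserving bi-Lipschitz homeomorphisms of $\mathbb R^2$, and put $G=\phi_0(\Omega)$ and $y_0=\phi_1\circ\phi_0^{-1}$. Let $y\in y_0+W_0^{1,p}(G;\mathbb R^2)$ satisfy $\int_GW(\nabla y)<\infty$. Then there are bi-Lipschitz homeomorphisms $y_k$, equal to $y_0$ near $\partial G$, with $y_k\to y$ in $W^{1,p}(G)$ and $W(\nabla y_k)\to W(\nabla y)$ in $L^1(G)$.*

*Proof* Since $\det\nabla y>0$ almost everywhere, preimages of null sets under $y$ are null, and the chain rule applies. By A1, $v=\phi_1^{-1}\circ y\circ\phi_0$ belongs to $\mathcal A$. Approximate $v$ by $v_k$ as in Theorem 1, and set $y_k=\phi_1\circ v_k\circ\phi_0^{-1}$. By (6) with $f=\nabla\phi_1$, we have $\nabla y_k\to\nabla y$ in measure. The functions $E(\nabla y_k)\lesssim E(\nabla v_k)\circ\phi_0^{-1}$ are equi-integrable, so Vitali's theorem applies. □

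**Remark 2** Every bi-Lipschitz embedding of a circle in the plane extends to a bi-Lipschitz homeomorphism of the plane [23]. Hence Corollary 1 covers all Lipschitz Jordan domains with orientation-preserving bi-Lipschitz boundary data.

### 3.3 Convergence of the discrete problems

Recall that $W$ is *polyconvex* if it is a convex function of $(F,\det F)$.

**Theorem 2** *Suppose that A1–A3 hold, and consider $J$ on $W_0^{1,p}(\Omega;\mathbb R^2)$.*

*(a) For every $\mathbf u$ with $J(\mathbf u)<\infty$, there are $\mathbf u_l\in\mathcal V_l$ such that $\mathrm{id}+\mathbf u_l$ is a bi-Lipschitz homeomorphism, $\mathbf u_l\to\mathbf u$ in $W^{1,p}$, and $J(\mathbf u_l)\to J(\mathbf u)$. In particular, (3) holds.*

*Suppose also that $W(F)-\alpha|F|^p$ is polyconvex for some $\alpha>0$, as is the case for (2).*

*(b) $J$ has a minimizer on each $\mathcal V_l$. Every sequence of such minimizers has a subsequence converging strongly in $W^{1,p}$ to a solution of (1).*

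*(c) Every finite-energy strict local minimizer of $J$ with respect to the $L^2$ norm is a strong $W^{1,p}$ limit of local minimizers of $J$ on $\mathcal V_l$.*

*Proof* (a) Let $y_k$ be given by Theorem 1 for $y=\mathrm{id}+\mathbf u$. For fixed $k$, A3 provides fields in $\mathcal V_l$ converging to $y_k-\mathrm{id}$ in $W^{1,\infty}$. For large $l$, the corresponding deformations are bi-Lipschitz, and their gradients lie in a compact subset of $\{\det F>0\}$. Thus their energy densities converge uniformly to $W(\nabla y_k)$. Take a diagonal sequence. The data term converges by (6).

(b) By A2, sequences with bounded $J$ are bounded in $W^{1,p}$. Along a weakly convergent subsequence, the Jacobians converge weakly in $L^1$ [3, 21]. Hence the integrals of $\psi(\det\nabla y)$, of $|\nabla y|^p$ and of $W(\nabla y)-\alpha|\nabla y|^p$ are lower semicontinuous. In particular, the limit lies in $\mathcal A$, and the data term converges by (6).

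This gives the existence of discrete minimizers. By (a), it also shows that their weak limits minimize $J$ and that the values of $J$ converge. Each lower semicontinuous part of $J$ must then converge separately. So the $L^p$ norms of the deformation gradients converge, and uniform convexity gives strong convergence.

(c) We follow [18]. Take a closed $L^2$ ball about the strict local minimizer $\mathbf u^*$ on which $\mathbf u^*$ is the unique minimizer. For large $l$, the ball contains the approximations from (a). The argument for (b) shows that minimizers of $J$ over the intersection of $\mathcal V_l$ with the ball converge strongly to $\mathbf u^*$. They eventually lie in the interior of the ball, so they are local minimizers on $\mathcal V_l$. □

**Remark 3** Theorem 2 concerns the discrete problems themselves, with $J$ integrated exactly. It does not assert that a descent method, such as those in [9], finds the minimizers in (b) or (c).

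## 4 Conclusion

We have shown that, under the growth conditions A1–A2, planar deformations of finite energy with identity boundary values can be approximated in energy by smooth diffeomorphisms. With bi-Lipschitz boundary data, the same holds with bi-Lipschitz approximations. For registration with fixed boundary, ordinary fold-free finite elements therefore reach the continuous infimum in the limit, without any modification of the energy and for arbitrary bounded images. This includes model (2).

Several questions remain. The proof gives no rate in (3), and it uses planar topology throughout. It does not cover free boundaries, exact incompressibility, or energies such as the distortion $|F|^2/\det F$ whose growth is not of the form (4).
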